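# A Short Proof of the Sub-Optimality Bound for Chunked Outlier Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A few outliers can ruin a Principal Component Analysis (PCA). The Chunk-$A^*$ algorithm of Wan and Schweitzer looks for the $k$ points whose removal minimizes the PCA error. Their main theorem bounds the distance between its result and the optimum, for every choice of chunk sizes. We give a short, self-contained proof of that theorem. It has two ingredients: adding the outliers to the fitted subspace, and counting the children of one maximal subset. It needs no eigenvalue interlacing, no monotonicity along search paths, and no induction over the run.

## 1 Introduction

Fitting a subspace to data often works much better when a few points may be left out. Deciding which points to leave out is a combinatorial problem. Methods for it are surveyed in (Lerman and Maunu 2018). Approximation and exact algorithms can be found in (Bhaskara and Kumar 2018) and (Fomin et al. 2019), respectively.

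One line of work applies best-first search to subsets of columns, guided by sums of eigenvalues. This was done for column selection in (Arai, Maung, and Schweitzer 2015; He et al. 2019), and for outliers in (Shah et al. 2018). The Chunk-$A^*$ algorithm (Wan and Schweitzer 2021) speeds up the outlier search by replacing the most promising children of a node with their union. Theorem 3 of that paper bounds the resulting error, and includes exact optimality as a special case.

The classical analysis of $A^*$ (Hart, Nilsson, and Raphael 1968) fixes an optimal path and finds one of its nodes in the fringe. Chunking can cut such a path, since it discards children and their union need not lie inside an optimal solution. Wan and Schweitzer handle this with several lemmas, summarized in Table 1, whose detailed proofs they defer to a full version. We know of no other proof of their theorem.

| Step | (Wan and Schweitzer 2021) | This paper |
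|---|---|---|
| Filter values | bounds and monotonicity by interlacing (their Lemmas 1–3) | one inequality, by enlarging a subspace |
| Effect of chunking | fringe invariant by induction (their Lemma 7) | one count at one subset |
| Conclusion | contradiction using all nodes on optimal paths (their Lemma 6) | direct comparison at the last pick |

Table 1: Ingredients of the two analyses.

### Our Approach

We look only at the largest subset $Z$ of an optimal solution that ever enters the fringe. It has $k-|Z|$ children inside that solution, and a chunk at $Z$ has room for at most $k-|Z|$ children. A chunk that absorbs them all therefore produces the solution itself. It follows that $Z$ is never expanded, and comparing $Z$ with the output gives the theorem.

### Our Results

We prove the sub-optimality theorem in its original form. For completeness we also prove the accompanying statements on the optimal and greedy variants.

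The algorithm and the three theorems are due to Wan and Schweitzer, and our Lemma 2 is a form of their Lemma 7. Comparing the output with a surviving fringe node is the idea of (Hart, Nilsson, and Raphael 1968). The dimension count in Lemma 1 is also known: in matrix form it is the "spectral floor" of (Szolnoky 2026, Lemma 2). Our contribution is the extremal proof of Lemma 2, and the observation that these two lemmas suffice.

### Paper Organization

Section 2 recalls the PCA error. Section 3 presents the algorithm and the inequality satisfied by its filter. Section 4 states and proves the theorems.

## 2 The PCA Error

Let $x_1,\dots,x_n\in\mathbb{R}^m$ be the data, $r$ the PCA rank, and $k$ the number of outliers. We take $1\le k<n$, since otherwise there is only one candidate solution. Outlier subsets are subsets of $\{1,\dots,n\}$.

For a subset $S$, let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $B=\sum_{i\notin S}x_ix_i^T$. The rank-$t$ error of the points outside $S$ has two standard expressions:

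$$
E(S,t)=\sum_{j>t}\lambda_j=\min_{\dim V\le t}\ \sum_{i\notin S}\operatorname{dist}(x_i,V)^2, \tag{1}
$$

where $V$ ranges over linear subspaces of $\mathbb{R}^m$.

To see that they agree, let $v_j$ be corresponding orthonormal eigenvectors and let $P$ be the orthogonal projection onto $V$. The sum of squared distances equals $\operatorname{trace}((I-P)B)=\sum_j\lambda_j(1-p_j)$, where the numbers $p_j=v_j^TPv_j$ lie in $[0,1]$ and sum to $\dim V\le t$. This is smallest when $p_j=1$ for all $j\le\min(t,m)$, which the span of the leading eigenvectors achieves. From here on we use only the second expression in (1).

## 3 The Chunk-$A^*$ Algorithm

Algorithm 1 restates the method of Wan and Schweitzer. It is guided by a filter function $f$, and keeps a fringe $F$ and a closed list $C$.

> **Algorithm 1: Chunk-$A^*$.**
> Start with $F=\{\emptyset\}$ and with $C$ empty. While $F$ is nonempty:
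>
> 1. Remove from $F$ a subset $S$ that minimizes $f$, preferring larger subsets in a tie.
> 2. If $|S|=k$, return $S$.
> 3. Let $U$ consist of the children $S\cup\{i\}$, $i\notin S$, that are not in $C$.
> 4. Choose $c$ with $1\le c\le k-|S|$. Let the *chunk* $K$ consist of $c$ members of $U$ with the smallest $f$ values, or of all of $U$ if $|U|<c$.
> 5. Insert into $F$ and $C$ every member of $U\setminus K$. If $K$ is nonempty, also insert the union of its members, called the *super child*.

A subset is **listed** if it belongs to $F$ at some time during the run. It is **expanded** if Steps 3–5 are applied to it at some time. Every member of $C$ is listed.

### The Chunk Size

The value of $c$ may change arbitrarily between expansions. The main theorem depends only on the inequality

$$
|K|\le k-|S|. \tag{2}
$$

By (2), an expansion replaces one fringe entry by at most $n$ strictly larger subsets, each of size at most $k$. The entries, counted with repetitions, thus form a tree of depth at most $k$ with finite branching. Hence every run is finite.

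### The Filter Function

The filters are built from the two functions

$$
l(S)=E(S,\ r+k-|S|),\qquad u(S)=E(S,r),\qquad |S|\le k.
$$

By (1) we have $l(S)\le u(S)$, with equality when $|S|=k$.

**Lemma 1.** If $S\subseteq T$ and $|T|=k$, then $l(S)\le E(T,r)$.

**Proof.** Given a subspace $V$ of dimension at most $r$, let $W$ be spanned by $V$ and the points $x_i$ with $i\in T\setminus S$. Then $\dim W\le r+k-|S|$. The added points lie in $W$, and no point is farther from $W$ than from $V$. Therefore

$$
l(S)\le\sum_{i\notin S}\operatorname{dist}(x_i,W)^2\le\sum_{i\notin T}\operatorname{dist}(x_i,V)^2 .
$$

Minimizing over $V$ gives the claim. ∎

## 4 Guarantees for the Three Variants

Let $S_*$ minimize $E(S,r)$ over subsets of size $k$, and put $e^*=E(S_*,r)$. The theorems are numbered as in (Wan and Schweitzer 2021). Theorem 3 is the main one.

**Theorem 1. (Optimal variant)** With $f=l$, the algorithm returns a subset of size $k$ whose error is $e^*$.

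**Theorem 2. (Greedy variant)** With $f=u$, each pick after the first is a subset inserted by the preceding expansion, and is the super child if that expansion used $c>1$. There are at most $k$ expansions.

**Theorem 3. (Suboptimal variant)** With $f=l+\epsilon u$ and $\epsilon\ge0$, the algorithm returns a subset $S_{**}$ of size $k$. Put $e^{**}=E(S_{**},r)$ and $l_{**}=l(S_{**})$, and let $u_{\max}$ be the maximum of $u$ over the final fringe. Then

$$
e^{**}\le e^*+\epsilon\,(u_{\max}-l_{**}). \tag{3}
$$

The *final fringe* is $F$ after the removal of $S_{**}$. Counting $S_{**}$ as a member cannot decrease $u_{\max}$, so (3) holds under that convention too.

### Proof of Theorems

**Lemma 2.** For any filter, every subset $T$ of size $k$ contains a listed subset that is never expanded.

**Proof.** The empty set is listed, so we may choose a largest listed subset $Z\subseteq T$. Suppose $Z$ is expanded. Then $|Z|<k$. By the choice of $Z$, none of the $k-|Z|$ children

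$$
Z\cup\{i\},\qquad i\in T\setminus Z,
$$

is listed. When $Z$ is expanded they are therefore in neither $C$ nor $U\setminus K$, so they all lie in $K$. By (2) they make up the whole of $K$. Step 5 then lists their union $T$, contradicting the choice of $Z$. ∎

A listed subset that is never expanded can leave $F$ only by being returned. So the run cannot end by exhausting $F$, and it returns some $S_{**}$ of size $k$. Moreover:

$$
\text{every } T\ne S_{**} \text{ of size } k \text{ has a subset in the final fringe.} \tag{4}
$$

Such a $T$ exists because $1\le k<n$, so the final fringe is nonempty. Let $l_{\min}$ be the minimum of $l$ over it.

**Proof of Theorem 1.** Set $\epsilon=0$ in Theorem 3. ∎

**Proof of Theorem 2.** (This theorem is not used elsewhere.) Suppose that when $S$ is expanded, no subset listed so far is larger than $S$. This is true at the first expansion. No child of $S$ is then in $C$, so the super child $\bar S$ has size $|S|+c$.

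By (1), enlarging a subset cannot increase $u$. Hence $u(\bar S)$ is at most $u(S)$, and so at most the value of any older fringe entry. It is also at most the value of any member of $K$, and so of any member of $U\setminus K$. Thus $\bar S$ minimizes $u$ over $F$, and the tie rule makes the next pick have size at least $|S|+c$.

No subset listed so far exceeds this size. Only newly inserted subsets reach it, and only $\bar S$ does when $c>1$. The supposition therefore holds again at the next pick. The picked sizes increase strictly, so there are at most $k$ expansions. ∎

**Proof of Theorem 3.** Since $|S_{**}|=k$, we have $l_{**}=u(S_{**})=e^{**}$. The last pick minimized $f$. Comparing it with a member of the final fringe that attains $l_{\min}$ gives

$$
(1+\epsilon)\,e^{**}=f(S_{**})\le l_{\min}+\epsilon\,u_{\max}. \tag{5}
$$

If $S_{**}\ne S_*$, the final fringe contains a subset of $S_*$ by (4). Lemma 1 gives $l_{\min}\le e^*$, and substituting this in (5) yields (3).

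If $S_{**}=S_*$, it suffices to show that $u_{\max}\ge e^{**}$. This follows from (5), because $l_{\min}\le u_{\max}$. ∎

### Bounds

Following (Hansen and Zhou 2007), Wan and Schweitzer also give a bound that can be computed after the run. It follows from the same two lemmas. For any filter, either $S_{**}=S_*$, or (4) and Lemma 1 give $l_{\min}\le e^*$. In both cases

$$
e^{**}-e^*\le\max\{0,\ l_{**}-l_{\min}\}.
$$

This is their Equation (5), with the returned subset counted in the fringe.

## 5 Conclusions

The guarantee for Chunk-$A^*$ comes from using the number $k-|S|$ twice. That many extra dimensions are enough to fit the outliers still missing from $S$. A chunk of at most that size can absorb all the missing outliers only by producing the solution.

The proof also shows which features of the setting are inessential. Lemma 2 does not depend on how the chunk is selected, so Theorems 1 and 3 hold for any $K\subseteq U$ satisfying (2). The arguments also remain valid if the error is defined by the right side of (1) with affine subspaces, as in centered PCA, or with any positive power of the distance.
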